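# Learning Query Inseparable ELH Ontologies with Auxiliary Symbols

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of ELH ontologies up to query inseparability when the learner may use auxiliary symbols, which occur neither in the data nor in the queries. Ozaki, Persia, and Mazzullo showed that terminologies are polynomially learnable on one fixed ABox for instance queries, but not for conjunctive queries. We show that, with auxiliary symbols, a terminology 𝒯 can be learned on *all* ABoxes with at most N individuals and for *all* conjunctive queries. The total size of the learner's questions is polynomial in |𝒯|, N and the size of the counterexamples. Without auxiliary symbols this is impossible already for N = 1. For general TBoxes the positive result holds for atomic queries, while for instance queries we prove an unconditional lower bound that no choice of auxiliary symbols avoids. We then turn to computation time. Terminologies are learnable in randomised polynomial time with conjunctive queries, but with instance queries they are at least as hard to learn as DNF formulas. Finally, general TBoxes are polynomial time PAC learnable with conjunctive membership queries, even without auxiliary symbols.

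## Introduction

An ontology that is used to query data only has to give the right answers. This matters for learning. In the exact model of Angluin (1988), ELH terminologies cannot be identified up to logical equivalence with polynomially many queries of polynomial size (Konev et al. 2018; Konev, Ozaki, and Wolter 2016). Ozaki, Persia, and Mazzullo (2020) therefore fixed an ABox and asked only for the right answers on it. They obtained polynomial time algorithms for atomic queries (AQ), instance queries (IQ) and rooted conjunctive queries (CQr), and a lower bound for conjunctive queries (CQ). Their ontology may become wrong when the data changes, and they identify some restricted updates that it survives.

Giving up equivalence has a second consequence, which seems not to have been examined in exact learning. The hypothesis is now free to use symbols of its own. We ask: *can such symbols make the learned ontology survive arbitrary updates of the data?*

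For terminologies they can, and the lower bound for CQs disappears as well. For general TBoxes they can if the queries are atomic, and not for the other three query languages. Table 1 summarises the results.

| Targets | Data | Auxiliary symbols | AQ | IQ | CQr | CQ | |
|---|---|---|---|---|---|---|---|
| terminologies | one ABox | no | ✓ | ✓ | ✓ | ✗ | Ozaki et al. 2020 |
| terminologies | ≤ N individuals | no | | ✗ | ✗ | ✗ | Proposition 10 |
| terminologies | ≤ N individuals | yes | ✓ | ✓ | ✓ | ✓ | Theorems 4, 8 |
| general TBoxes | ≤ N individuals | yes | ✓ | ✗ | ✗ | ✗ | Theorems 4, 11 |

*Table 1: Polynomial query learnability. The last three rows also hold with no bound on the ABoxes. The empty cell is not studied here.*

The query language also affects running time, and here the more expressive language helps (Theorems 13 and 14). Ozaki, Persia, and Mazzullo expected that NP-hardness of CQ answering would rule out polynomial time PAC learning, even with membership queries. Theorem 15 shows that it does not. Proofs are in the appendix.

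**Related Work.** The lower bounds of Konev et al. (2018) and Konev, Ozaki, and Wolter (2016) concern hypotheses in the signature of the target. From these papers we take the idea of hiding a secret concept among decoys. Our treatment of right-hand sides adapts the saturation, merging and decomposition steps of Konev et al. (2018), which Duarte, Konev, and Ozaki (2018) applied to terminologies. Approximating the halving algorithm by the vote of a small random sample, drawn with an NP oracle, is due to Bshouty et al. (1996).

Inseparability relative to a signature was studied by Lutz and Wolter (2010). Grosser and Lutz (2026) use auxiliary symbols to fit ontologies to a given finite set of examples, including a fresh role name for disconnected queries. Ten Cate et al. (2024) overcome NP-hard hypothesis evaluation in PAC learning when the targets are CQs.

## Basic Definitions

**Ontologies and Queries.** Concepts are built from ⊤ and concept names using C ⊓ D and ∃r.C. We identify them with labelled trees and write C_v for the subtree of C at node v. An ELH *TBox* is a finite set of concept inclusions (CIs) C ⊑ D and role inclusions (RIs) r ⊑ s. It is a *terminology* if one side of each CI is a concept name. An *ABox* 𝒜 is a finite set of assertions A(a) and r(a,b), with individuals ind(𝒜).

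An AQ is an assertion, and an IQ has the form C(a) or r(a,b). A CQ is an existentially closed conjunction of atoms over variables and individuals. It is *rooted* if every variable is reachable from an individual by a directed path. The semantics is the usual one, and |·| denotes length, with names counting as one.

A *tree query* is a CQ whose graph is a directed tree, possibly with several atoms on one edge. All its nodes are variables, except that the root may be an individual with one child and no concept atoms.

**Canonical Models.** The *canonical model* I(𝒯,𝒜) is built from 𝒜 as follows. Edges are kept closed under the RIs. Whenever an element e satisfies the left side of C ⊑ D ∈ 𝒯, a copy of D is attached with its root identified with e, once for each e and CI.

The new elements are *anonymous*, and the *origin* of such an element is the node of D that it copies. The edge into it is *outer* if the origin is a child of the root of D, and *inner* otherwise. We write I_A for I(𝒯,{A(a)}). We use the following standard facts (see Lutz, Toman, and Wolter 2009; Lutz and Wolter 2010).

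- **(C1)** (𝒯,𝒜) entails a CQ iff the CQ has a match in I(𝒯,𝒜).
- **(C2)** An anonymous element has one predecessor and only anonymous successors. The edge into it carries exactly the super-roles of one role name, its *generating role*. Its origin determines the subtree below it up to isomorphism.
- **(C3)** Identifying anonymous elements with the same origin gives the *compact model*. This model of (𝒯,𝒜) has at most |𝒯| anonymous elements and is computable in polynomial time. It satisfies exactly the entailed IQs and tree queries.
- **(C4)** If 𝒯 is a terminology, each outer edge leaving e comes from a CI A ⊑ D such that e satisfies A. This edge and the subtree below it also occur at a in I_A.

**Learning Model.** The target 𝒯 belongs to a class 𝔏, which is either Term (terminologies) or ELH (all TBoxes). The learner knows the signature Σ of 𝒯. An *example* is a pair (𝒜,q) over Σ, where q belongs to a query language 𝒬 and its individuals occur in 𝒜. A *hypothesis* is any ELH TBox. Its symbols outside Σ are *auxiliary*.

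A *membership query* asks whether (𝒯,𝒜) ⊨ q for an example (𝒜,q). An *inseparability query* asks whether a hypothesis agrees with 𝒯 on all examples with |ind(𝒜)| ≤ N. If it does not, the oracle returns such an example on which they differ. The learner must halt with a hypothesis for which the answer is 'yes'.

In the framework 𝔉_bd(𝔏,𝒬) the number N is part of the input, and in 𝔉_∞(𝔏,𝒬) we have N = ∞. A framework is in PQueryL if, for some deterministic learner and at every step, the total size of the queries posed so far is polynomial in |𝒯|, the size of the largest counterexample so far, and N if it is finite. It is *learnable in randomised polynomial time* if some randomised learner is always correct and, with probability at least 1/2, obeys such a bound on its running time at every step. As usual, an oracle call counts as one step.

## Polynomial Learnability

We begin with the pattern behind the lower bound of Konev et al. (2018).

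**Example 1.** Let 𝒯 contain A_i ⊑ ∃r.C_i and B_i ⊑ ∃r.C_i for i ≤ n, together with ∃r.C_1 ⊓ … ⊓ ∃r.C_n ⊑ M. A learner that cannot discover the C_i faces 2ⁿ conjunctions of names that imply M. With auxiliary names it can write A_i ⊑ X_i, B_i ⊑ X_i and X_1 ⊓ … ⊓ X_n ⊑ M. ◁

The oracle cannot be asked about auxiliary names, so it is unclear how to find the right ones. Our learner instead uses them to run many candidate ontologies side by side.

**Learning ELH ontologies with AQ.** A *committee* is a list 𝒯_1,…,𝒯_m of TBoxes over Σ, with m odd. It is *right on* 𝒜 if each concept assertion follows from 𝒜 under a majority of its members exactly when it follows under 𝒯.

**Lemma 2.** *From a committee one can compute in polynomial time a terminology 𝒱 with the following properties, for every 𝒜 on which the committee is right.*

1. *(𝒱,𝒜) entails every concept assertion that (𝒯,𝒜) entails.*
2. *If 𝒜 already contains all these assertions, then 𝒜, read as an interpretation, extends to a model of 𝒱 by interpreting auxiliary concept names.*

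Let V be a finite non-empty set of TBoxes. A committee is *M-accurate* for V if, for every ABox with at most M individuals and every concept assertion, an answer given by at least 3/4 of V is also the majority answer of the committee.

**Lemma 3.** *If m ≥ 16|Σ|M² + 8 ln(1/δ), then m independent uniform samples from V are M-accurate with probability at least 1 − δ.*

Taking for V the smallest TBoxes that agree with the answers recorded so far, we obtain our first result.

**Theorem 4.** *𝔉_bd(ELH,AQ) and 𝔉_∞(ELH,AQ) are in PQueryL.*

**Learning terminologies with IQ and CQ.** The hypothesis must now also generate anonymous elements. The next lemma, based on fork elimination (Lutz 2008), reduces CQs to trees.

**Lemma 5.** *From (𝒜,q) one can compute in polynomial time a set of assertions and tree queries, called pieces, with the following property. For all TBoxes 𝒯 and ℋ, if (𝒯,𝒜) ⊨ q and (ℋ,𝒜) ⊭ q, then the same holds for some piece. This piece is an assertion or has a match in I(𝒯,𝒜) that sends all variables to anonymous elements. The pieces of an IQ are IQs, and those of a rooted CQ are rooted.*

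Fix one auxiliary role name u. A *rule* is a CI A ⊑ ∃ρ.C, with A and C over Σ and ρ a role name in Σ ∪ {u}. Its *test* is the example ({A(a)}, ∃ρ.C(a)) if ρ ≠ u, and ({A(a)}, ∃x C(x)) if ρ = u. Thus u lets the learner say that an element exists without saying where.

The learner maintains a TBox ℛ consisting of rules and all RIs entailed by 𝒯. A rule is *valid* if its test is positive for 𝒯, and *new* if its test is negative for ℛ. A valid rule is *saturated* if none of the following changes to C leaves it valid:

- adding a concept name to a node;
- replacing the role on an edge by a strict sub-role;
- merging two siblings whose incoming roles are equivalent.

We write ‖ℛ‖ for the total number of nodes in the concepts C of the rules. We write 𝒜⁺ for the set of assertions over ind(𝒜) entailed by (𝒯,𝒜).

**Lemma 6.** *Let 𝒯 be a terminology and 𝒬 ∈ {IQ, CQr, CQ}. There is a polynomial time procedure with membership queries that updates ℛ, given q ∈ 𝒬 and 𝒜⁺ with (𝒯,𝒜⁺) ⊨ q and (ℛ,𝒜⁺) ⊭ q. Starting with no rules, all rules stay valid and saturated, each update increases ‖ℛ‖, and ‖ℛ‖ ≤ |Σ|(|Σ|+1)|𝒯|².*

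The hypothesis is ℛ ∪ 𝒱. Its two parts interact: the committee also votes on the possibly infinite structure generated by ℛ, and its conclusions trigger further rules. One small ABox controls this interaction.

Let ℬ be the disjoint union of 𝒜⁺ and the trees C of all rules. For each rule A ⊑ ∃r.C with r ≠ u, add an r-edge from every node labelled A to the root of C. Then close under the RIs. The ABox ℬ is only used internally, and we allow it to have isolated individuals.

**Lemma 7.** *Suppose that all rules are valid and saturated.*

1. *ℬ contains every concept assertion entailed by (𝒯,ℬ).*
2. *Every CQ over Σ entailed by (ℛ,𝒜⁺) is entailed by (𝒯,𝒜).*
3. *If the committee is right on 𝒜 and on ℬ, then (ℛ ∪ 𝒱,𝒜) and (ℛ,𝒜⁺) entail the same CQs over Σ.*

So each counterexample either exposes a wrong vote or yields an update of ℛ.

**Theorem 8.** *For 𝒬 ∈ {IQ, CQr, CQ}, the frameworks 𝔉_bd(Term,𝒬) and 𝔉_∞(Term,𝒬) are in PQueryL. In the bounded case the learner poses O(|𝒯|⁴) inseparability queries, independently of N. Its hypotheses are terminologies of size polynomial in |𝒯| and N.*

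The learned ontology thus survives any sequence of updates that keeps the data within N individuals. For N = ∞ the hypotheses grow with the counterexamples, as the definition of PQueryL permits.

**Lower bounds.** We first show how a target can keep concept names from the learner, although its whole signature is public. Let 𝒪 be a TBox without RIs in which no left side is equivalent to ⊤. Declare some of its concept names *hidden*, and let W be a concept name that is not hidden.

For n ≥ 2, take fresh concept names P_{i,j,b}, F_i and E, where 1 ≤ i,j ≤ n and b ∈ {0,1}. We call i the *row* of P_{i,j,b}. Take also a fresh role name h_Z for each hidden Z. Let Mask_i be the conjunction of all P-names outside row i. For τ ∈ {0,1}^{n×n}, let Key_τ be the conjunction of all P_{i,j,τ(i,j)}. The TBox 𝒰 consists of

> P_{i,j,0} ⊓ P_{i,j,1} ⊑ F_i,  F_1 ⊓ … ⊓ F_n ⊑ E,
>
> ∃ρ.E ⊑ E,  E ⊑ ∃ρ.E,  E ⊑ X,
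>
> Z ⊑ W,  W ⊑ ∃h_Z.Mask_i,

where ρ ranges over all these role names, X over all these concept names, and Z over the hidden ones. Put 𝒪° = 𝒪 ∪ 𝒰. Let 𝒪^τ result from 𝒪° by replacing each hidden Z with ∃h_Z.Key_τ. Its signature Σ consists of all the symbols that are not hidden.

**Lemma 9.** *On any CQ example e over Σ, the TBoxes 𝒪^τ and 𝒪° agree for all but a fraction |e|·2⁻ⁿ of the τ.*

A first consequence is that Theorem 8 needs auxiliary symbols.

**Proposition 10.** *Let 𝒬 ∈ {IQ, CQr, CQ} and fix 1 ≤ N ≤ ∞. Terminologies are not polynomial query learnable with hypotheses over Σ.*

For general TBoxes, auxiliary symbols do not suffice.

**Theorem 11.** *For 𝒬 ∈ {IQ, CQr, CQ}, neither 𝔉_bd(ELH,𝒬) nor 𝔉_∞(ELH,𝒬) is in PQueryL. This holds already for targets without RIs.*

The proof exploits the fact that a hypothesis cannot tell its own anonymous elements from data. The target generates a structure that looks like a complete binary tree to small queries, but has limited branching at certain secret positions. It also derives B from almost any long chain of diamonds in the data, where a diamond is a pair of differently labelled paths with common ends.

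A small hypothesis that generates all paths of the tree must have such a chain in its own compact model. So it either derives B when it should not, or fails to derive B when the same chain is presented as an ABox. The target escapes this dilemma because it knows the secret positions.

## Computation Time

In this section and the next, the upper bounds assume that Σ contains a role name. They rest on the observation that the hardness of CQ answering falls on the oracle.

**Lemma 12.** *Membership queries with rooted CQs simulate an NP oracle, whatever the target is.*

Committees can therefore be sampled efficiently.

**Theorem 13.** *For 𝒬 ∈ {CQr, CQ}, the frameworks 𝔉_bd(Term,𝒬) and 𝔉_∞(Term,𝒬) are learnable in randomised polynomial time.*

This is unlikely to hold for the weaker query languages.

**Theorem 14.** *Let 𝒬 ∈ {AQ, IQ} and fix 1 ≤ N ≤ ∞. If terminologies are learnable in randomised polynomial time, then DNF formulas are polynomial time PAC learnable with membership queries, using hypotheses that can be evaluated in polynomial time.*

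Under a one-way function assumption, membership queries do not help in distribution-free learning of DNF (Angluin and Kharitonov 1995). Without membership queries, the problem is hard under an assumption on local pseudorandom generators (Daniely and Vardi 2021).

## Learning from Data

We now replace inseparability queries by classified examples drawn from an arbitrary distribution. The distribution may use one fixed ABox or many. A PAC learner receives ε, δ and a bound s ≥ |𝒯|. With probability at least 1 − δ it must return a hypothesis whose error is at most ε.

The obstacle noted by Ozaki, Persia, and Mazzullo (2020) is that testing a hypothesis on a CQ example is NP-hard. Indeed, deciding whether some EL ontology fits a set of CQ examples is Σ₂ᵖ-complete (Grosser and Lutz 2026). Once the pieces of the examples have been classified, however, finding a small fitting TBox is an NP search problem.

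**Theorem 15.** *For 𝔏 ∈ {Term, ELH} and 𝒬 ∈ {CQr, CQ}, there is a deterministic PAC learner with membership queries that runs in time polynomial in s, 1/ε, log(1/δ) and the size of the largest example. It returns a TBox in 𝔏 over Σ of size at most s.*

Terminologies with CQs on a fixed ABox, with hypotheses over Σ, are thus polynomial time PAC learnable with membership queries, although they are not polynomial query learnable.

## Conclusion

Auxiliary symbols extend query inseparable learning of terminologies from one ABox to all ABoxes of a given size, and from rooted to arbitrary CQs. For general TBoxes there is a further obstacle that does not depend on vocabulary. We leave open whether the hypotheses in Theorem 8 can have size polynomial in |𝒯| alone, and whether Theorem 13 can be derandomised.

## A. Proofs for Section "Polynomial Learnability"

### Committees

**Proof of Lemma 2.** We encode the completion rules of Baader, Brandt, and Lutz (2005). For a TBox 𝒯′, take an auxiliary name X_C for each C that is ⊤, a concept name of Σ or a subconcept of 𝒯′. Let 𝒟(𝒯′) contain the following CIs, whenever the names in them exist:

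- ⊤ ⊑ X_⊤, A ⊑ X_A and X_C ⊓ X_D ⊑ X_{C⊓D};
- ∃s.X_C ⊑ X_{∃r.C}, if 𝒯′ ⊨ s ⊑ r;
- X_C ⊑ X_D, if 𝒯′ ⊨ C ⊑ D.

We claim that (𝒟(𝒯′),𝒜) ⊨ X_C(a) iff (𝒯′,𝒜) ⊨ C(a). For 'only if', read X_C as C. For 'if', let L(a) be the set of C such that X_C(a) is entailed. Add elements d_D with L(d_D) = {C : 𝒯′ ⊨ D ⊑ C}. Let x satisfy A iff A ∈ L(x). Take the edges of 𝒜, add an s-edge from x to d_D whenever ∃s.D ∈ L(x), and close under the RIs of 𝒯′. By induction on C, an element x satisfies C iff C ∈ L(x). This interpretation is therefore a model of (𝒯′,𝒜), which proves the claim.

Let 𝒱 contain 𝒟(𝒯_1),…,𝒟(𝒯_m), with disjoint auxiliary names X^i_C. For each concept name B ∈ Σ add a counter, with its own auxiliary names:

> ⊤ ⊑ Y_{0,0},  Y_{i−1,j} ⊑ Y_{i,j},  Y_{i−1,j} ⊓ X^i_B ⊑ Y_{i,j+1},  Y_{m,(m+1)/2} ⊑ B,

where 0 ≤ j < i ≤ m. Point 1 follows from the claim. For Point 2, give the auxiliary names their least extensions over 𝒜 that satisfy all CIs with an auxiliary right side. Then Y_{m,(m+1)/2} holds at a only if a majority entails B(a), and in that case B(a) ∈ 𝒜. ∎

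**Proof of Lemma 3.** Up to renaming there are at most |Σ|M²·2^{|Σ|M²} ≤ 2^{2|Σ|M²} pairs of an ABox and an assertion. By Hoeffding's inequality, each violates accuracy with probability at most exp(−m/8). Apply the union bound. ∎

### Learning terminologies

**Proof of Lemma 5.** For a variable y of q, consider walks from y that count +1 for an atom traversed forwards and −1 for one traversed backwards. Let Y_y be the set of terms reached by walks whose running total stays in [0,|q|]. A *candidate* is a set Y_y or a connected component of q, provided that it contains only variables.

For each candidate Y and each a ∈ ind(𝒜), take the atoms of q that mention Y, and replace all terms outside Y by a. Then repeatedly identify variables that have atoms into the same variable. The pieces are the results that are tree queries, together with all ground instances of atoms of q over ind(𝒜). The time bound and the last sentence of the lemma are immediate.

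Let h be a match of q in I(𝒯,𝒜). Restrict the graph of q to the variables with anonymous images, and let Y be a connected component of this restriction. The set h(Y) lies in the subtree of one anonymous child e of an individual a.

If no atom links Y to another term, then Y is a component of q. Otherwise, by (C2), each linking atom has the form r(t,y) with h(t) = a and h(y) = e. For such y, the running total of a walk is the depth of its image below e, so Y = Y_y. In both cases Y is a candidate.

Since predecessors are unique, h respects all identifications made for Y and a. The resulting query is connected, has no directed cycle, and gives each node at most one predecessor. Its variables are connected to each other without passing through a. Hence it is a tree query, and h induces a match with anonymous images.

Consider these pieces, one for each Y, and the h-images of the remaining atoms. If all of them held in I(ℋ,𝒜), their matches would combine into a match of q. So one of them fails. ∎

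A *match* of the rule A ⊑ ∃ρ.C is a homomorphism from C to I_A that sends the root to a ρ-successor of a, or to any element if ρ = u. A rule is valid iff it has a match.

**Lemma 16.** *Every match h of a saturated rule is injective. Each node v carries exactly the concept names of h(v), and the role on each edge is equivalent to the generating role of its image.*

*Proof.* A missing name could be added, and a strictly more general role could be replaced by the generating role. Siblings with the same image therefore have equivalent roles and could be merged. A homomorphism between trees that is injective on siblings is injective. ∎

Call a valid rule *local* if all its matches send all edges of C to inner edges. Such a match stays within one copy of a right-hand side. Hence C has at most |𝒯| nodes if the rule is local and saturated.

**Proof of Lemma 6.** *Step 1: find a valid new rule.* Apply Lemma 5 to 𝒯, ℛ and 𝒜⁺. The resulting piece p is not an assertion, since 𝒜⁺ contains all entailed assertions. Its variables are thus matched below one outer edge leaving an individual a. By (C4), some A(a) ∈ 𝒜⁺ satisfies (𝒯,{A(a)}) ⊨ p. Also (ℛ,{A(a)}) ⊭ p. The learner finds such a pair by trying all of them.

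Next, treat the edges of p in turn. Replace the atoms on an edge by a single atom whose role is a sub-role of all of theirs, so that the query stays entailed by (𝒯,{A(a)}). The generating role in any match is such a choice. The result is the test of a valid new rule. It involves u only if 𝒬 = CQ.

*Step 2: make it local.* Saturate the rule. This takes polynomially many membership queries and keeps the rule new. Look for an edge of C from v to v′, with role r, and a name B at v such that B ⊑ ∃r.C_{v′} is valid.

- If that rule is new, continue with it instead.
- If it is not new, delete the subtree at v′. This preserves C up to equivalence under ℛ.

In both cases we have a valid new rule with fewer nodes. Saturate again, and repeat until no such edge exists. The final rule is local. Indeed, if a match sent an edge to an outer edge, then (C4) and Lemma 16 would provide a suitable name B.

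*Step 3: insert it.* Let A ⊑ ∃ρ.C be the result of Step 2. Call it *compatible* with A ⊑ ∃ρ.C′ if A ⊑ ∃ρ.(C ⊓ C′) is valid. If ℛ has no compatible rule, add the rule to ℛ. Otherwise replace one compatible rule by a saturation A ⊑ ∃ρ.C″ of A ⊑ ∃ρ.(C ⊓ C′).

There are natural maps from C and C′ to C″, and together they cover all edges of C″. Composing them with a match for C″ gives matches for C and C′. So the replacement is local.

By Lemma 16, the map from C′ to C″ is injective. If it were surjective, the same lemma would give C′ and C″ equal labels and equivalent roles. Then ℛ ⊨ C′ ⊑ C, and the rule from Step 2 would not be new. Hence ‖ℛ‖ increases.

Rules with the same A and ρ remain pairwise incompatible. By (C2), their roots cannot be matched at elements with the same origin, and at most one is matched at a. So there are at most |𝒯| of them, each with at most |𝒯| nodes. ∎

**Proof of Lemma 7.** (1) Let ℳ be the disjoint union of I(𝒯,𝒜) and all I_A. It is a model of 𝒯. Relate each a ∈ ind(𝒜) to itself, and each node v of a rule concept C to all elements of ℳ that satisfy C_v. As the rules are valid, this relation is a simulation from ℬ to ℳ.

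By induction on derivations in 𝒟(𝒯), if (𝒯,ℬ) ⊨ B(x), then every element related to x satisfies B. Each x is related to an element with exactly the concept names of x. For individuals this holds by the definition of 𝒜⁺, and for nodes by Lemma 16. So B(x) ∈ ℬ.

(2) Every model of (𝒯,𝒜) becomes a model of (ℛ,𝒜⁺) when u is interpreted as the total relation.

(3) By Lemma 2(1), and since ℛ contains the RIs, (ℛ ∪ 𝒱,𝒜) entails 𝒜⁺. This gives one direction.

For the other, let J = I(ℛ,𝒜⁺). Define π: J → ℬ by fixing individuals and sending anonymous elements to their origins. Then x and π(x) have the same concept names. For each r ∈ Σ, the map π sends the r-successors of x onto those of π(x).

By Point 1 and Lemma 2(2), ℬ extends to a model of 𝒱. Pull its auxiliary names back along π. Now x and π(x) satisfy the same concepts not involving u. So J extends to a model of (ℛ ∪ 𝒱,𝒜), and (C1) gives the claim. ∎

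**Algorithm 1.**

1. Let ℛ contain all r ⊑ s with (𝒯,{r(a,b)}) ⊨ s(a,b). Set Log := ∅. Set M := N if N is finite, and M := 1 otherwise.
2. Let s be the least size of a TBox over Σ that agrees with Log. Let V be the set of such TBoxes of size s.
3. Choose from V an (M + ‖ℛ‖)-accurate committee, of the size given by Lemma 3 for δ = 1/2. Pose the inseparability query ℛ ∪ 𝒱. If the answer is 'yes', return this TBox.
4. Given the counterexample (𝒜,q), set M := max(M, |ind(𝒜)|). Compute 𝒜⁺ by membership queries, and compute ℬ.
5. If the committee is wrong about a concept assertion over 𝒜 or ℬ, add that example and its correct answer to Log. Otherwise update ℛ by Lemma 6. Go to Line 2.

**Proof of Theorems 4 and 8.** By Lemma 7(1), the learner knows the correct answers needed in Line 5. Suppose that the committee is right on 𝒜 and ℬ. By Lemma 7(2) and (3), the counterexample then satisfies (𝒯,𝒜⁺) ⊨ q and (ℛ,𝒜⁺) ⊭ q. This is impossible for an AQ, so in Theorem 4 no rule is ever needed and 𝒯 may be any TBox. In Theorem 8, Lemma 6 applies.

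There are three kinds of unsuccessful rounds.

- *ℛ is updated.* By Lemma 6, this happens O(|𝒯|⁴) times.
- *Log grows and M is unchanged.* Both 𝒜 and ℬ have at most M + ‖ℛ‖ individuals. By accuracy, fewer than 3/4 of the members of V give the correct answer. Since 𝒯 agrees with Log, we have s ≤ |𝒯| and log|V| = O(|𝒯| log|𝒯|). As s never decreases, there are O(|𝒯|² log|𝒯|) such rounds.
- *Log grows and M increases.* This requires N = ∞. At any step, the number of such rounds is at most the size of the largest counterexample so far. Each eliminates at least one of the finitely many TBoxes of size at most |𝒯|, so there are finitely many in total.

Thus the algorithm halts. Each hypothesis has size polynomial in |𝒯| and M. The membership queries of a round have total size polynomial in |𝒯| and the size of the counterexample. ∎

### Hiding concept names

**Proof of Lemma 9.** Let e = (𝒜,q). Every model of 𝒪^τ becomes a model of 𝒪° when each hidden Z is read as ∃h_Z.Key_τ. So (𝒪°,𝒜) ⊨ q implies (𝒪^τ,𝒜) ⊨ q.

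For the converse, let I = I(𝒪°,𝒜). Call τ *good* if:

- (a) no element of I outside E satisfies Key_τ;
- (b) no variable of q has P-atoms from every row while all its concept atoms are conjuncts of Key_τ.

An anonymous element outside E has no P-name from some row. An individual outside E lacks some F_i, so it has at most one of P_{i,j,0} and P_{i,j,1} for each j. It therefore satisfies Key_τ with probability at most 2⁻ⁿ. Each variable violates (b) with probability at most 2⁻ⁿ. Hence all but a fraction |e|·2⁻ⁿ of the τ are good.

For good τ, obtain I′ from I by giving each element of each hidden Z a new h_Z-successor, a leaf labelled with the conjuncts of Key_τ. By (a) and the CIs ∃h_Z.E ⊑ E and E ⊑ Z, an old element satisfies ∃h_Z.Key_τ in I′ iff it satisfies Z in I.

The only subconcepts of 𝒪° that begin with ∃h_Z have filler E or Mask_i, and the new leaves satisfy neither. By induction, an old element satisfies a subconcept of 𝒪° in I iff it satisfies its translation in I′. The new leaves satisfy no left side. So I′ is a model of (𝒪^τ,𝒜).

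Take a match of q in I′ and a variable sent to a new leaf. By (b), its atoms miss some row i. The parent of the leaf satisfies W, so the variable can be moved to a Mask_i sibling reached by the same role. Doing this for all such variables gives a match in I. ∎

We record two observations about this construction.

**(H1)** Suppose that 𝒜 has no P-names and that E is empty in I. Then (a) holds for every τ, so I′ is a model of (𝒪^τ,𝒜). No element of I′ satisfies Key_{τ′} for τ′ ≠ τ.

**(H2)** Call an individual *full* if it satisfies E in I. This happens iff it reaches in 𝒜 an individual at which E is asserted or follows from the first line of 𝒰. So fullness depends only on 𝒜. A full individual satisfies all concept names, and every anonymous subtree maps into the tree of E-elements below it. No element reachable from a non-full individual satisfies E.

**Lemma 17.** *Suppose that for all large n there are a value N, infinite or polynomial in n, a random target of size polynomial in n over a fixed signature, and a default answer for each example, such that:*

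1. *the target gives the default answer on e with probability at least 1 − 2|e|·2⁻ⁿ;*
2. *every permitted hypothesis ℋ with |ℋ| + 1 < 2^{n/2} differs from the default on an example of size polynomial in n with at most N individuals;*
3. *no hypothesis is inseparable from the target with probability 1/2 or more.*

*Then these targets are not polynomial query learnable.*

*Proof.* Run a supposed learner, using default answers and the counterexamples of Point 2. Its query bound becomes a polynomial in n. Stop when it halts or first exceeds this bound. The answers given so far concern examples of total size polynomial in n. For large n they are all correct with probability greater than 1/2. If the learner exceeded its bound, it did so for some actual target. If it halted, then by Point 3 its output is wrong for some target consistent with the run. ∎

The following TBoxes are used twice. Let φ be a CNF formula that contains the clause x ∨ ¬x for each of its variables. Use the literals L as concept names, and take a hidden name Z_c for each clause c. Let 𝒪_φ consist of

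> L ⊑ Z_c for L in c,  ⊓_c Z_c ⊑ B,  L ⊓ L′ ⊑ B for complementary L, L′.

Each 𝒪_φ^τ is a terminology. Under 𝒪_φ°, the name W is derived at a non-full individual iff it has a literal. The name B is derived there iff its literals include a complementary pair or form a total assignment satisfying φ. Its only anonymous successors are the masks, which are present iff it satisfies W. For a set X of literals, put 𝒜_X = {L(a) : L ∈ X}.

**Proof of Proposition 10.** Let φ consist of just the n clauses x_i ∨ ¬x_i. The target is 𝒪_φ^τ for uniform τ, and the default answers are those of 𝒪_φ°. Lemma 9 gives Point 1 of Lemma 17. By (H1), the example ({L(a)}, ∃h_Z.Key_τ(a)), where L ⊑ Z ∈ 𝒪_φ, separates the target with key τ from all others. This gives Point 3.

For Point 2, let ℋ be over Σ and have fewer than 2ⁿ CIs. Consider the ABoxes 𝒜_X with X non-empty and consistent. Consider the queries A(a), ∃ρ.∃ρ′.⊤(a) and ∃ρ.C(a), where C is a conjunction of distinct names. Suppose that ℋ gives the default answer on all these examples.

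Then the existential restrictions true at a in I(ℋ,𝒜_X) do not depend on X. If X is not total, the names true at a are exactly X ∪ {W}.

Choose a total X that is not the set of top-level literals of any left side in ℋ. Pick L ∈ X, and obtain J from I(ℋ,𝒜_{X∖{L}}) by adding L at a. Only a could violate a CI in J. Suppose that a satisfies C in J, where C ⊑ D ∈ ℋ. Some L′ ∈ X is not a top-level conjunct of C. So C, and hence D, holds at a in I(ℋ,𝒜_{X∖{L′}}). It follows that D holds at a in J.

Thus J is a model of (ℋ,𝒜_X) in which B(a) fails. This contradicts the default answer. ∎

### Proof of Theorem 11

**The targets.** Let k = 8n². Divide the positions 0,…,kn−1 into blocks 0,…,k−1 of n consecutive positions. Take role names t and r_{p,x}, for each position p and x ∈ {0,1}. A *j-path* follows roles r_{p,x} for the positions p of block j in order. Its *label* is the word in {0,1}ⁿ formed by the letters x.

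Let σ choose a *secret* position σ_j in each block j. In the TBox 𝒪_σ defined below, all concept names other than A, B and W are hidden. Its first part uses names G_{p,c,b}, with 0 ≤ p ≤ kn, a *budget* 0 ≤ c ≤ n and a *guess* b ∈ {0,1}:

> (1) A ⊑ ∃t.G_{0,n,b},
>
> (2) G_{p,c,b} ⊑ ∃r_{p,x}.G_{p+1,c′,b′},
>
> (3) ∃r_{p,x}.⊤ ⊑ W.

In (2), we set c′ = c − 1 if p is secret and x ≠ b, and c′ = c otherwise. The CI is omitted if c′ < 0. If p ends a block then b′ takes both values, and otherwise b′ = b.

The second part uses concepts Q_j and R_{j,c}, for 0 ≤ j ≤ k and 0 ≤ c ≤ n+1. They are concept names, except that Q_k and all R_{j,0} stand for ⊤.

For p in block j and Y among Q_{j+1} and the R_{j+1,c}, let the name ⟨p,x⟩Y express that some j-path with letter x at position p ends in Y. To define it, take fresh names Y_l for l in block j and put Y_{(j+1)n} = Y. Add ∃r_{l,y}.Y_{l+1} ⊑ Y_l for all l in the block and all y, requiring y = x if l = p. Then ⟨p,x⟩Y is Y_{jn}. For j < k and c ≥ 1 add:

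> (4) ⟨p,0⟩Q_{j+1} ⊓ ⟨p,1⟩Q_{j+1} ⊑ Q_j, for every p in block j,
>
> (5) ⟨σ_j,x⟩R_{j+1,c} ⊑ R_{j,c}, for x ∈ {0,1},
>
> (6) ⟨σ_j,0⟩R_{j+1,c−1} ⊓ ⟨σ_j,1⟩R_{j+1,c−1} ⊑ R_{j,c},
>
> (7) ∃t.(Q_0 ⊓ R_{0,n+1}) ⊑ B.

Thus Q_0 detects branching in every block. The names R_{j,c} measure branching at secret positions, in the manner of the rank of a tree (Ehrenfeucht and Haussler 1989).

The target is 𝒪_σ^τ for independent uniform σ and τ. Its size is polynomial in n, and its signature does not depend on σ or τ. We first analyse I(𝒪_σ°,𝒜). A *G-tree* is a tree generated by (1) and (2) below a non-full individual.

**Claim 1.** *An element G_{jn,c,b} of a G-tree satisfies no R_{j,d} with d > c.*

We use downward induction on j. For j = k, the name R_{k,d} can only be derived from E. For j < k, all j-paths end with budget at most c, so (5) does not apply. Those with letter 1 − b at σ_j end with budget c − 1 < d − 1, so (6) does not apply. This proves the claim. In particular, G-trees never trigger (7).

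A *j-tree* is a finite edge-labelled tree each of whose branches is a j-path followed by a (j+1)-path, and so on up to block k−1.

**Claim 2.** *Let 0 ≤ c ≤ n. For every j-tree with fewer than 2^{c+1} leaves there is b such that the tree maps, root to root, into the tree generated by (2) from G_{jn,c,b}.*

The case j = k is trivial. Otherwise, consider the (j+1)-trees at depth n. At most one has 2^c or more leaves. Let b be the letter at σ_j on the path to it, or any letter if there is none. Map the first n levels by following (2).

Paths with letter b at σ_j keep budget c. Any other path leads to a tree with at least one and fewer than 2^c leaves. In that case c ≥ 1, and the path ends with budget c − 1. Both guesses are available at the end of the block, so induction proves the claim.

All r_{p,x}-successors of a non-full individual are non-full individuals. Hence the truth of Q_j at such an individual does not depend on σ, and that of R_{j,c} depends only on σ_j,…,σ_{k−1}.

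**Claim 3.** *A non-full individual e in Q_j fails R_{j,c} with probability at most 4^c(1 − 1/(2n))^{k−j}.*

This is clear if c = 0 or j = k. Otherwise e has j-paths to individuals e_0 and e_1 in Q_{j+1} whose labels differ at some position p. These can be chosen independently of σ.

If σ_j ≠ p, then by (5) failure requires that e_0 fails R_{j+1,c}. If σ_j = p, then by (6) it requires that e_0 or e_1 fails R_{j+1,c−1}. With γ = (1 − 1/(2n))^{k−j−1}, induction bounds the probability by

> (1 − 1/n)·4^c·γ + (2/n)·4^{c−1}·γ = 4^c·γ·(1 − 1/(2n)).

This proves the claim.

Call σ *typical* for 𝒜 if every non-full individual in Q_0 satisfies R_{0,n+1}. Since 4^{n+1}exp(−4n) ≤ 2⁻ⁿ, a random σ is typical with probability at least 1 − |ind(𝒜)|·2⁻ⁿ.

**Claim 4.** *If q is a CQ over Σ with |q| < 2ⁿ, then 𝒪_σ° gives the same answer on (𝒜,q) for all σ typical for 𝒜.*

First, the entailed assertions over Σ agree. Full individuals satisfy all names. At a non-full individual, W holds iff it is asserted or there is an outgoing edge r_{p,x}. By Claim 1 and typicality, B holds iff it is asserted or some t-successor in 𝒜 satisfies Q_0. The remaining assertions clearly do not depend on σ.

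Now take a match for one typical choice σ. We transfer it to another typical choice σ′. The parts below full individuals transfer by (H2), and the masks directly below other individuals are the same in both models.

It remains to treat the G-trees. Their nodes carry W, no other name of Σ, and all masks. In each G-tree, consider the nodes used by the match and the parents of the masks it uses. Every node before position kn has a successor under (2), so these nodes lie on at most |q| complete branches. The branches form a 0-tree with fewer than 2ⁿ leaves. By Claim 2, it maps into one of the two G-trees for σ′ at the same individual. This map extends to the masks, which proves the claim.

**Applying Lemma 17.** For |e| < 2ⁿ, let the default answer be the common answer of Claim 4. For larger examples it is arbitrary. Point 1 follows from the bound on atypical σ and Lemma 9.

Let 𝒜_0 = {A(a)} and Z = G_{0,n,0}. By (H1), the example (𝒜_0, ∃t.∃h_Z.Key_τ(a)) separates the targets with key τ from all others. This gives Point 3.

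For Point 2, note that the default answer on (𝒜_0,B(a)) is 'no'. For every w ∈ {0,1}^{kn}, the default answer on

> (𝒜_0, ∃t.∃r_{0,w_0}. … ∃r_{kn−1,w_{kn−1}}.⊤(a))

is 'yes'. If ℋ differs from one of these answers, we are done. Otherwise, let 𝒞 be the compact model of (ℋ,𝒜_0). It has fewer than 2^{n/2} elements, and B(a) fails in it.

Call a word of length n *unique for block j* if, for some pair of elements of 𝒞, it is the only label of a j-path from the first to the second. There are fewer than 2ⁿ pairs, so each block j has a word x_j that is not unique.

The query for w = x_0…x_{k−1} holds in 𝒞. This gives a t-successor d_0 of a and, for each j, a j-path labelled x_j from d_j to some d_{j+1}. Since x_j is not unique, a j-path with another label y_j joins the same two elements.

Let 𝒜_1 consist of A(a), t(a,e_0) and, for each j, two fresh j-paths from e_j to e_{j+1} labelled x_j and y_j. It has at most 16n³ individuals, none of them full. It maps homomorphically into 𝒞 with a fixed, so (ℋ,𝒜_1) ⊭ B(a). However, e_0 satisfies Q_0 by (4), so the default answer on (𝒜_1,B(a)) is 'yes'.

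This proves Point 2 for N = 16n³ and for N = ∞. All counterexamples are IQs, and Point 1 covers all CQs. The theorem therefore holds for all three query languages. ∎

## B. Proofs for Section "Computation Time"

**Proof of Lemma 12.** Fix r ∈ Σ and let 𝒜 = {r(a_i,a_j) : 1 ≤ i,j ≤ 3, i ≠ j}. Given a connected graph with at least one edge, form a query with atoms r(x,y) and r(y,x) for each edge {x,y}, and replace one vertex by a_1. This query is rooted. Every term lies on a directed cycle, so by (C2) every match uses only individuals. Hence the query is entailed iff the graph is 3-colourable. ∎

**Proof of Theorem 13.** We use the following result of Bellare, Goldreich, and Petrank (2000). For every NP relation there is a randomised polynomial time algorithm with an NP oracle which, on an instance that has witnesses, outputs one with at least constant probability and otherwise reports failure. Conditioned on success, the witness is uniformly distributed.

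By (C3), agreement with Log can be checked in polynomial time. So Lemma 12 lets the learner find s and sample from V in Algorithm 1. In round i ≥ 1, draw the committee of Lemma 3 with δ = 2^{−i−2}, repeating failed attempts. Except with probability 2^{−i−2}, the number of attempts is polynomial in m and i.

With probability at least 1 − ∑_i 2^{−i−1} = 1/2, every committee is thus accurate and is found within this bound. All other steps take polynomial time, and the count of rounds in the proof of Theorem 8 applies. The learner only halts after 'yes', so it is always correct. ∎

**Proof of Theorem 14.** By complementation it suffices to learn a CNF formula φ, given a bound on its size. Add the clauses x ∨ ¬x and pad with copies of them, so that the number of clauses is known. Choose n at least as large as the resulting size bound. The signature of 𝒪_φ^τ is then known.

A membership query (𝒜,q) for 𝒪_φ° can be answered in polynomial time with at most one membership query to φ per individual. Add the assertions W(a) and B(a) described after the definition of 𝒪_φ, and evaluate the IQ q under 𝒰.

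Represent a total assignment X by the example (𝒜_X,B(a)). Let p(n) be the polynomial time bound of the supposed learner for targets 𝒪_φ^τ and counterexamples of this form. Draw a classified sample of assignments. Simulate the learner for p(n) steps, answering its membership queries according to 𝒪_φ°.

Whenever the learner proposes or outputs a hypothesis, test it on the sample. If it agrees with the sample, return it. Otherwise select a misclassified point and, if the learner has not halted, supply it as the counterexample.

The simulation does not depend on τ. By Lemma 9, for large n and random τ, all its answers and selected points are correct for 𝒪_φ^τ with probability at least 7/8. By averaging, for some fixed τ this holds with probability at least 7/8 over the learner's coins. The simulation is then an initial part of a legal run with that target. Such a run never outputs a wrong hypothesis, and it violates the time bound with probability at most 1/2.

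So with probability at least 3/8 we obtain a hypothesis of size at most p(n) that agrees with the sample. Repetition amplifies this probability. Up to renaming auxiliary symbols, there are 2^{poly(n)} such hypotheses. By Occam's razor (Blumer et al. 1987), a sample of size polynomial in n, 1/ε and log(1/δ) suffices. ∎

## C. Proofs for Section "Learning from Data"

**Proof of Theorem 15.** Draw O((s log s + log(1/δ))/ε) examples. For each example (𝒜,q), compute its pieces p and pose the membership queries (𝒜,p).

By (C3), one can check in polynomial time whether a TBox in 𝔏 of size at most s gives the same answers. The target is such a TBox. Using Lemma 12, the learner finds one, say ℋ, symbol by symbol.

By Lemma 5, applied to (𝒯,ℋ) and to (ℋ,𝒯), the two TBoxes agree on the whole sample. There are 2^{O(s log s)} TBoxes over Σ of size at most s. Each one with error greater than ε agrees with m random examples with probability at most (1 − ε)^m. The union bound completes the proof. ∎
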